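# Minimax limits of external comparisons when covariates are anonymized by random replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external comparison borrows a treatment arm from a second trial under transportability in mean or in effect measure. With exactly recorded covariates, the weaker condition costs only a constant factor in variance. We show that it can cost a power of the sample size when some covariates, in a known fraction of unmarked index-trial records, have been replaced by draws from an unknown distribution. Let $r$ be the number of treatments shared by the trials under transportability in mean, and one fewer under transportability of mean differences. We assume bounded outcomes, $d\ge2$ continuous covariates with densities bounded above and below, outcome regressions of Hölder smoothness $\beta>d/2$, and a nondegeneracy condition on the shared-arm regressions. The treatment effect is not identified if $r=0$. Its minimax root mean squared error has order $n^{-1/3}$ if $r=1$ and $\beta>d$, order $(\log n/n)^{1/2}$ if $r=2$, and order $n^{-1/2}$ if $r\ge3$. If $r=1$ and $\beta\le d$, the rate is $n^{-\beta/(2\beta+d)}$ up to logarithms, so no debiasing method improves on the exponent for estimating the regression itself. One estimator attains all the upper bounds. For binary outcomes and $\beta>d$, under further regularity conditions, we give a necessary and sufficient integral criterion for root-$n$ estimation at given outcome regressions.

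**Key words:** external comparators; anonymized covariates; transportability; irregular identification; minimax lower bounds

## 1 INTRODUCTION

Two treatments that were never randomized against each other can be compared by joining the trials in which they were studied. Ung et al. [1] formalize two ways of doing so. One transports conditional outcome means. The other transports conditional effects relative to a treatment that the trials share. They give root-$n$ estimators for both. Their Theorem 5 shows that, when the shared-arm mean also transports, the second estimator is less efficient by a single additive variance term.

Their application raises a question that this theory does not cover. It combines the ACCEPT and PHOENIX 1 trials, which share two doses of ustekinumab, and adjusts for age. According to their Table 5, 32% of the ages in ACCEPT were replaced by random values before release. Both strategies standardize to the covariate distribution of the index trial. If the replacement distribution is unknown, the released covariates do not reveal that distribution.

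A known replacement mechanism can be inverted [2], whereas contamination from an unknown distribution generally gives only bounds [3]. Existing efficiency and minimax results for transportation assume that the recorded covariates are exact [1,4,5]. A control-arm response has been used to narrow bounds when a population is known only through summaries [6], and outcomes have been used to detect mismatched records in linear regression [7]. Our problem is technically closest to irregular identification, in which an identifying formula divides by a quantity that can vanish [8,9]. We know of no earlier minimax analysis of external comparisons under unknown replacement.

In this paper, we show that the shared arms can recover the concealed distribution, and we determine how accurately the treatment effect can then be estimated. In the model of Section 4.1, weakening transportability in mean to transportability in effect measure changes the rate bounds exactly as losing one shared arm does. We also prove a lower bound showing that slow estimation of the outcome regressions cannot always be repaired by debiasing. Longer proofs are in the Supplement.

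## 2 SAMPLING AND DATA STRUCTURE

### 2.1 Sampling

An index trial ($S=1$) and an external trial ($S=0$) are independent random samples of size $n$ from their respective populations. Both evaluate treatments $a_1,\dots,a_K$. The index trial also evaluates treatment $1$, and the external trial also evaluates treatment $2$.

### 2.2 Data structure

Let $A$ be the treatment, $Y\in[0,1]$ the outcome, and $X=(Z,V)\in[0,1]^d$ the covariates. The block $Z$ is subject to anonymization and has at least one coordinate. The block $V$, which may be empty, is released exactly.

The external trial releases $(X,A,Y)$. The index trial releases $(W,A,Y)$, where
$$
W=\begin{cases}(Z,V)&\text{with probability }1-q,\\ (Z^*,V)&\text{with probability }q.\end{cases}
$$
The fraction $q\in(0,1)$ is known. The analyst knows neither which records were altered nor the distribution of $Z^*$ given $V$.

Write $f$ and $f_0$ for the densities of $X$ in the index and external populations, and $f^*$ for the density of $(Z^*,V)$. The density of $W$ is $p=(1-q)f+qf^*$. Unmarked integrals are Lebesgue integrals over $[0,1]^d$.

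## 3 IDENTIFICATION

### 3.1 Causal estimand

Let $Y^a\in[0,1]$ be the potential outcome under treatment $a$, and let $g_{s,a}(x)=\mathbb E[Y^a\mid X=x,S=s]$. As in [1], the estimand is
$$
\theta=\mathbb E[Y^1-Y^2\mid S=1]=\int(g_{1,1}-g_{1,2})f .
$$

### 3.2 Identifiability conditions

We assume B1, B2, and one of B3 and B3′.

**(B1)** *Consistency and randomization.* $Y=Y^A$. In trial $s$, treatment is assigned independently of covariates and potential outcomes, with known positive probabilities $e_{s,a}$.

**(B2)** *Random replacement.* The replacement indicator is independent of $(X,Z^*,A,Y)$, and $Z^*$ is independent of $(Z,A,Y)$ given $V$.

**(B3)** *Transportability in mean.* $g_{1,a}=g_{0,a}$ for $a\in\{2,a_1,\dots,a_K\}$.

**(B3′)** *Transportability in effect measure.* $K\ge1$, and $g_{1,a}-g_{0,a}$ is the same function for all $a\in\{2,a_1,\dots,a_K\}$.

The last two are conditions A4 and A4′ of [1], imposed on treatment 2 and the shared treatments.

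### 3.3 Identification

The two strategies can be treated together. Put $Y_a=I(A=a)Y/e_{S,a}$ and define:

| Condition | $r$ | $U\in\mathbb R^r$ (both trials) | $T$ (index) | $B$ (external) |
|---|---|---|---|---|
| B3 | $K$ | $(Y_{a_j})_{j\le K}$ | $Y_1$ | $Y_2$ |
| B3′ | $K-1$ | $(Y_{a_j}-Y_{a_K})_{j<K}$ | $Y_1-Y_{a_K}$ | $Y_2-Y_{a_K}$ |

We use three observed regressions,
$$
G(x)=\mathbb E[U\mid X=x,S=0],\quad b(x)=\mathbb E[B\mid X=x,S=0],\quad \mu(v)=\mathbb E[U\mid V=v,S=1],
$$
and the difference $t(x)=G(x)-\mu(v)$. Under either condition, $G(x)=\mathbb E[U\mid X=x,S=1]$, and
$$
\theta=\mathbb E[T\mid S=1]-\int bf,\qquad \int t(z,v)f(z,v)\,dz=0. \tag{1}
$$
The first formula is the functional $\psi$ of [1] under B3 and the functional $\phi$ under B3′. It remains to identify $f$.

**Lemma 1.** *For almost every $x=(z,v)$,*
$$
p(x)\{\mathbb E[U\mid W=x,S=1]-\mu(v)\}=(1-q)f(x)t(x).
$$

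*Proof.* Given $W=x$, the mean of $U$ is $G(x)$ in an unaltered record and $\mu(v)$ in an altered one. Hence $p\,\mathbb E[U\mid W=x,S=1]=(1-q)fG+qf^*\mu$. Subtract $p\mu$. ∎

**Theorem 1.** *If $r\ge1$, and $f_0>0$ and $t\neq0$ almost everywhere, then $\theta$ is identified by (1) and*
$$
f(x)=\frac{p(x)\,t(x)^\top\{\mathbb E[U\mid W=x,S=1]-\mu(v)\}}{(1-q)|t(x)|^2}.
$$
*If $r=0$, then $\theta$ is not identified in general.*

The formula follows from Lemma 1, and Section S4 gives the counterexample for $r=0$.

A zero of $t$ describes an average patient, for whom $U$ has the same mean whether or not the record was altered. Such patients can cause irregularity. By (1), they always exist when $r=1$ and $t$ is continuous.

## 4 ESTIMATION

### 4.1 Statistical model

Fix $\beta>\max(1,d/2)$ and a constant $L$ that is sufficiently large in terms of $(d,K,\beta)$. For the chosen transportability condition, let $\mathcal M$ be the set of laws that also satisfy B4 and B5. Let $\mathcal M_r\subset\mathcal M$ be those that satisfy B6 as well.

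**(B4)** *Bounded densities.* $f$, $f^*$ and $f_0$ take values in $[1/L,L]$.

**(B5)** *Smooth regressions.* The components of $G$, $b$ and $\mu$ have $\beta$-Hölder norm at most $L$.

**(B6)** *Nondegeneracy.* $\operatorname{vol}\{x:|t(x)|\le u\}\le Lu^r$ for all $u>0$.

No smoothness is required of the densities. By the implicit function theorem, B6 holds for some constant whenever the derivative of $t$ has rank $r$ at every zero, and in particular when $t$ has no zeros.

For a set of laws $\mathcal P$, write
$$
\mathfrak R_n(\mathcal P)=\inf_{\check\theta}\sup_{P\in\mathcal P}\{\mathbb E_P(\check\theta-\theta)^2\}^{1/2}.
$$
Put $\epsilon_n=(\log n/n)^{\beta/(2\beta+d)}$, the uniform rate for estimating the regressions. Our bounds involve the integrals
$$
J(u)=\int\frac{1}{(|t|\vee u)^2},\qquad H(u)=\inf_{m}\int\frac{\{b(x)-m(v)\}^2}{(|t(x)|\vee u)^2}\,dx,
$$
where $m$ ranges over functions of $v$. Since $|b|\le1$, we have $H\le J$. Let $H(0)=\lim_{u\downarrow0}H(u)$.

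All bounds are for sufficiently large $n$. Unless stated otherwise, positive constants $c,C$ depend only on $d,K,\beta,L,q$ and the randomization probabilities.

### 4.2 Proposed estimator

A *fit with side $\ell$* at $x$ is the value at $x$ of the least squares polynomial of degree less than $\beta$ on the dyadic cube of side $\ell$ containing $x$. It is set to zero if that polynomial is not unique. To fit $\mu$ by the same routine, regress $U$ on $(Z',V)$ in the index trial, where $Z'$ is an auxiliary uniform vector of the same dimension as $Z$.

Split the external trial into two parts and the index trial into four, of nearly equal sizes.

**(1)** *Preliminary fits.* On the first part of each trial, compute fits $\hat G,\hat b,\hat\mu$ with side of order $\epsilon_n^{1/\beta}$, and truncate their components to $[-1,1]$. Set
$$
h=n^{-1/3}\vee\epsilon_n,\quad \hat t=\hat G-\hat\mu,\quad w=\frac1{|\hat t|\vee h},\quad \omega=w^2\hat t,\quad \hat m(v)=\frac{\int w^2\hat b\,dz}{\int w^2\,dz}.
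$$

**(2)** *Undersmoothed fits.* Let $\ell(x)$ be the smallest dyadic side with $n\ell(x)^d\ge w(x)^2\vee\log^2n$. With this side, compute $\tilde G,\tilde b$ on the second external part. Compute two fits $\tilde\mu,\tilde\mu'$ of $\mu$ on the second and third index parts. Set
$$
R=\tilde b-\hat m-(\hat b-\hat m)\{\omega^\top(\tilde G-\tilde\mu')-1\}.
$$

**(3)** *Standardization.* With $\mathbb P_4$ denoting the average over the fourth index part, let
$$
\hat\theta=\mathbb P_4\left[T-\hat m(V)-\frac{\omega(W)^\top\{U-\tilde\mu(W)\}}{1-q}\,R(W)\right],
$$
truncated to $[-1,1]$.

The factor $\omega^\top(U-\tilde\mu)$ stands in for the unobserved indicator that a record is unaltered. The last term of $R$ removes the first-order error from dividing by $\hat t$. Undersmoothing on separate subsamples follows Newey and Robins [10]. Here its amount varies with the size of the denominator.

**Theorem 2.** *If $r\ge1$, then for every $P\in\mathcal M$,*
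$$
\mathbb E_P(\hat\theta-\theta)^2\le C\{1+H(h)\}\{n^{-1}+h^4J(h)\}.
$$

### 4.3 A lower bound at given outcome regressions

Call $P\in\mathcal M$ *interior* if it satisfies the following conditions:

- The outcome is binary, with the means $g_{1,a}$ bounded away from 0 and 1.
- The densities $f$ and $f^*$ are bounded away from both limits in B4.
- The eigenvalues of $\Sigma(v)=\int tt^\top f\,dz$ are bounded away from zero.

Let $\mathcal M(P)$ consist of the laws in $\mathcal M$ with the same external distribution and the same $\mu$ as $P$. Within this class, $G$, $b$ and $\mu$ are known.

**Theorem 3.** *If $r\ge1$ and $P$ is interior, there is $c_P>0$ such that, for all $u\in(0,1]$,*
$$
\mathfrak R_n\{\mathcal M(P)\}^2\ge c_P\left[\frac1n+\min\left\{\frac{H(u)}n,\;u^4H(u)^2\right\}\right].
$$

**Corollary 1.** *Suppose also that $\beta>d$ and $\operatorname{vol}\{|t|\le u\}=O(u)$. Then $\mathfrak R_n\{\mathcal M(P)\}=O(n^{-1/2})$ if and only if $H(0)<\infty$. In that case $\hat\theta$ attains this rate without knowing the regressions.*

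*Proof.* Here $h=n^{-1/3}$ and $J(h)=O(1/h)$, so Theorem 2 gives sufficiency. For necessity, take $u=n^{-1/4}$ in Theorem 3. ∎

The criterion plays the role of van der Vaart's range condition for positive semiparametric information [11]. Two cases illustrate it.

First, suppose that $Z$ is scalar and some component of $G$ has $z$-derivative bounded away from zero. By (1), the corresponding component of $t$ vanishes at a single point $z_0(v)$, and $|t|\gtrsim|z-z_0(v)|$. Taking $m(v)=b(z_0(v),v)$ shows that $H(0)<\infty$. Thus $\hat\theta$ has the root-$n$ rate if $\beta>d$.

Second, suppose that $V$ is empty and that $b$ takes different values at two zeros of $t$ in $(0,1)^d$ where the derivative of $t$ has rank $r$. No constant $m$ can match $b$ at both zeros. Hence $H(u)\gtrsim1/u$ if $r=1$, and $H(u)\gtrsim\log(1/u)$ if $r=2$. At every such interior law, Theorem 3 gives the lower bounds $n^{-1/3}$ and $(\log n/n)^{1/2}$, respectively.

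### 4.4 A limit to rate robustness

The estimators of [1] can converge faster than their nuisance estimates. When $r=1$, no estimator can do so uniformly over $\mathcal M_1$ by more than a logarithmic factor.

**Theorem 4.** *If $r=1$, then $\mathfrak R_n(\mathcal M_1)\ge c\,\epsilon_n/\log n$. This holds even if $f_0$, $p$ and $\mu$ are known.*

For $\beta<d$, this exceeds $n^{-1/3}$ by a power of $n$. The proof moves each piece of the zero set of $t$ by an integer number of small steps. The observed density is affine in these integers, while the sign of the change in $\theta$ is determined by their parity. Moment matching, as used for nonsmooth functionals in [12,13], then hides the parity.

### 4.5 Comparing the two transportability conditions

**Theorem 5.** *Assume B1, B2 and B4–B6, with $\beta>\max(1,d/2)$. Let $r=K$ under B3 and $r=K-1$ under B3′. Then:*

| Case | Minimax error $\mathfrak R_n(\mathcal M_r)$ |
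|---|---|
| $r=0$ | $\asymp1$ |
| $r=1$, $\beta\le d$ | between $c(n^{-1/3}+\epsilon_n/\log n)$ and $C\epsilon_n$ |
| $r=1$, $\beta>d$ | $\asymp n^{-1/3}$ |
| $r=2$, $d\ge2$ | $\asymp(\log n/n)^{1/2}$ |
| $r\ge3$, or $r=2$ and $d=1$ | $\asymp n^{-1/2}$ |

*For $r\ge1$, the estimator $\hat\theta$ attains every upper bound. The lower bounds hold already for binary outcomes.*

The gap between the strategies can occur at a single law that satisfies both conditions. Take $d=1$, $K=2$, uniform densities and binary outcomes. In both populations, let
$$
g_{a_2}=\tfrac12+\tfrac18\sin4\pi z,\quad g_{a_1}=g_{a_2}+\tfrac18\cos4\pi z,\quad g_2=g_{a_2}+\tfrac18z,\quad g_1=\tfrac12 .
$$
Under B3, the vector $t$ never vanishes, and the minimax mean squared error over $\mathcal M(P)$ has order $n^{-1}$. Under B3′, we have $t=\frac18\cos4\pi z$ and $b=z/8$, so Theorems 2 and 3 give order $n^{-2/3}$. The variance ratio in Theorem 5 of [1] is a constant. Here the corresponding risk ratio grows as $n^{1/3}$.

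Three further facts, proved in Sections S4 and S6, locate the source of the difficulty.

1. *Smooth densities do not restore the root-$n$ rate.* If the densities have $\alpha$ bounded derivatives, for any fixed integer $\alpha\ge0$, the minimax error is still at least of order $n^{-(\alpha+1)/(2\alpha+3)}$ for $r=1$. It is still of order $(\log n/n)^{1/2}$ for $r=2$, $d\ge2$.
2. *Knowing $q$ is not needed for the upper bounds in Theorem 5.* They remain attainable if only a bound $q\le q_0<1$ is known.
3. *Knowing the replacement distribution removes the difficulty.* If the distribution of $Z^*$ given $V$ is known, or if $q=0$, the root-$n$ rate is attainable over $\mathcal M$ for every $r\ge0$.

## 5 DISCUSSION

With exact covariates, an analysis under transportability in mean has no need of the shared arms. Under unknown replacement they supply the identification, and their number determines the worst-case rate. For a design with two shared arms, $d\ge2$ and $\beta>d$, that rate is $(\log n/n)^{1/2}$ under transportability in mean and $n^{-1/3}$ under transportability in effect measure. A data holder can avoid both losses by publishing the replacement distribution.

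We have not reanalyzed ACCEPT and PHOENIX 1, and these results do not show that the estimates in [1] are materially biased. Our model omits the rounding of age and the discrete covariates in those data. It also lets the replacement distribution depend on $V$. If that dependence is ruled out, our upper bounds remain valid but need not all be sharp. The logarithmic gap for $r=1$, $\beta\le d$, exact constants, and confidence intervals remain open.

## SUPPLEMENT

We use the standard testing bound [14]. Suppose that the values of $\theta$ under two priors lie on opposite sides of an interval of length $\delta$, and that the two distributions of the full sample are within total variation $1/2$. Then $\mathfrak R_n\ge\delta/4$. For two single laws, a Kullback–Leibler divergence of at most $1/2$ suffices.

### S1 Local polynomial fits

**Lemma S1.** *Consider between $n/5$ and $n$ independent, identically distributed pairs $(X_i,Y_i)$ with bounded responses, design density in $[1/L,L]$, and regression $g$ of $\beta$-Hölder norm at most $L$. Let $\ell(x)$ be a nonrandom measurable choice of dyadic sides with $n\ell(x)^d\ge\log^2n$. Outside an event of probability $O(n^{-2})$, the fit equals $g+\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ depend only on this sample and*
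$$
|\zeta_1(x)|\le C\ell(x)^\beta,\qquad \mathbb E\zeta_2(x)^2\le\frac C{n\ell(x)^d},\qquad \mathbb E\Big(\int F\zeta_2\Big)^2\le\frac Cn\int F^2
$$
*for every nonrandom $F\in L^2$. If $\ell$ is constant and of order $\epsilon_n^{1/\beta}$, the uniform error is at most $C\epsilon_n$ with probability $1-O(n^{-2})$.*

*Proof.* Rescale a cube of side $\ell$ to the unit cube. The expected Gram matrix of the monomials, divided by $n\ell^d$, has eigenvalues in $[c,C]$. There are $O(n)$ dyadic cubes with $n\ell^d\ge\log^2n$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$ every such cube contains at most $Cn\ell^d$ observations and has normalized empirical Gram matrix with eigenvalues at least $c/2$.

On this event, which depends only on the design, the fit is $\sum_i\pi_i(x)Y_i$ with
$$
|\pi_i(x)|\le\frac{C\,I\{X_i\in Q(x)\}}{n\ell(x)^d},
$$
where $Q(x)$ is the cube used at $x$. Let $\zeta_1$ be the bias given the design, and let $\zeta_2=\sum_i\pi_i\{Y_i-g(X_i)\}$. Set both to zero off the event. Polynomial reproduction and Taylor's theorem give the first bound. Conditional independence of the responses gives the second.

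For the third, let $\mathcal AF(x)$ be the average of $F$ over $Q(x)$. It is dominated by the dyadic maximal function, so Doob's inequality shows that $\mathcal A$ and its adjoint $\mathcal A^*$ have norm at most 2 on $L^2$. Since $|\int F\pi_i|\le Cn^{-1}(\mathcal A^*|F|)(X_i)$,
$$
\mathbb E\Big(\int F\zeta_2\Big)^2\le\frac C{n^2}\sum_i\mathbb E\{(\mathcal A^*|F|)(X_i)\}^2\le\frac Cn\int F^2 .
$$

For constant $\ell$, apply Hoeffding's inequality, given the design, to each fitted coefficient in each cube. A union bound gives uniform error at most $C[\ell^\beta+\{\log n/(n\ell^d)\}^{1/2}]$ with the stated probability. ∎

### S2 Proof of Theorem 2

Because $\hat\theta$ is bounded, events of probability $O(n^{-2})$ contribute $O(n^{-2})$ to its risk. We therefore condition on preliminary fits whose uniform errors are at most $C\epsilon_n\le Ch$. We also replace each undersmoothed fit by its version $g+\zeta_1+\zeta_2$ from Lemma S1. It suffices to bound the error before truncation.

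*Bounds on the weights.* Put
$$
b_0=\hat b-\hat m,\qquad \nu=1+w|b_0|,\qquad \kappa=\omega^\top t-1,\qquad \delta_n=n^{-1}+h^4J(h).
$$
We have $c\le w\le1/h$, $|\omega|\le w$, and $w\asymp(|t|\vee h)^{-1}$. Also
$$
|\kappa|\le Chw\le C.
$$
Indeed, $\kappa=\omega^\top(t-\hat t)$ where $|\hat t|\ge h$. Elsewhere $hw=1$ and $|t|\le Ch$.

Since $\hat m$ minimizes $\int w^2(\hat b-m)^2$ over functions of $v$, and $w|\hat b-b|\le C$,
$$
\int w^2\le CJ(h),\qquad \int\nu^2\le C\{1+H(h)\}. \tag{2}
$$

*Bounds on the fits.* The inequality $h\ge\epsilon_n$ gives $n^{-\beta/d}\le h^{1+2\beta/d}$. As $2\beta>d$,
$$
(w^2/n)^{\beta/d}\le w\,h^{1-2\beta/d}\,n^{-\beta/d}\le h^2w.
$$
Hence $\ell^\beta\le C(h^2w+n^{-1/2})\le C/w$. By Lemma S1 and the Cauchy–Schwarz inequality, each component $\tilde g$ of an undersmoothed fit satisfies
$$
\mathbb E\{\tilde g(x)-g(x)\}^2\le \frac C{w(x)^2},\qquad \mathbb E\Big\{\int F(\tilde g-g)\Big\}^2\le C\delta_n\int F^2. \tag{3}
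$$

Let $R_0=b-\hat m-b_0\kappa$, so that $|R_0|\le C\nu/w$. The difference $R-R_0$ is a linear combination of the errors in $\tilde b,\tilde G,\tilde\mu'$, with coefficients bounded by $\nu$. Thus $\mathbb ER(x)^2\le C\nu(x)^2/w(x)^2$. Moreover, $R$ is independent of $\tilde\mu$.

*Error decomposition.* Let $N=\mathbb P_4[\omega(W)^\top\{U-\tilde\mu(W)\}R(W)]$. By Lemma 1, its mean given all the fits is
$$
\bar N=(1-q)\int(1+\kappa)Rf-\int pR\,\omega^\top(\tilde\mu-\mu).
$$
Since $(1+\kappa)R_0-(b-\hat m)=\kappa(b-\hat b)-b_0\kappa^2$,
$$
\begin{aligned}
N-(1-q)\int(b-\hat m)f={}&(N-\bar N)-\int pR\,\omega^\top(\tilde\mu-\mu)\\
&+(1-q)\int(1+\kappa)(R-R_0)f\\
&+(1-q)\int\{\kappa(b-\hat b)-b_0\kappa^2\}f .
\end{aligned}
$$
Each of the four terms has second moment at most $C\delta_n\int\nu^2$:

- For the first, the second moment is at most $Cn^{-1}\int w^2\,\mathbb E(1+|\tilde\mu|^2)\,\mathbb ER^2\le Cn^{-1}\int\nu^2$.
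- For the second, condition on $R$, apply (3), and use $\mathbb E|pR\omega|^2\le C\nu^2$.
- For the third, apply (3) to each fitting error, whose coefficient is at most $C\nu$.
- In the fourth, the integrand is at most $Ch^2w\nu$ in absolute value. Apply Cauchy–Schwarz and (2).

Finally, $\mathbb P_4[T-\hat m(V)]$ has mean $\mathbb E[T\mid S=1]-\int\hat mf$ and variance $O(1/n)$. The theorem follows from (1) and (2). ∎

### S3 Proof of Theorem 3

Constants in this section may depend on $P$. Adding $cn^{-1/2}$ to $g_{1,1}$ gives the term $1/n$ by the testing bound.

*Perturbing the concealed density.* For each arm of the index trial, let $\bar g_a(v)=\mathbb E[Y^a\mid V=v,S=1]$. The argument for Lemma 1 gives
$$
\Pr[Y=1\mid W=x,A=a,S=1]=\bar g_a+\frac{(1-q)f\,(g_{1,a}-\bar g_a)}{p}. \tag{4}
$$
This is a convex combination of $g_{1,a}$ and $\bar g_a$, so it is bounded away from 0 and 1.

Let $\Delta$ have sufficiently small supremum norm and satisfy
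$$
\int\Delta\,dz=0,\qquad \int\Delta t\,dz=0\qquad\text{for almost every }v. \tag{5}
$$
Keep the external law fixed. Replace $f$ by $f'=f+\Delta$ and $f^*$ by $f^*-(1-q)\Delta/q$. This preserves $p$, the distribution of $V$, and B4. For $a=1$, and under B3′ also for $a=a_K$, set
$$
g'_{1,a}=\bar g_a+(f/f')(g_{1,a}-\bar g_a).
$$
The transportability condition determines the other index means. All of them remain in $[0,1]$.

The product $f(g_{1,a}-\bar g_a)$ changes by $\Delta t_j$ in arm $a_j$, $j\le r$, and is unchanged in the other index arms. By (5), its integral over $z$ remains zero. Therefore the functions $\bar g_a$ are still the conditional means given $V$. In particular, $\mu$ and $\mathbb E[T\mid S=1]$ are unchanged, and the new law belongs to $\mathcal M(P)$. By (1) and (4),
$$
|\theta'-\theta|=\Big|\int b\Delta\Big|,\qquad \mathrm{KL}\le Cn\int\Delta^2|t|^2 . \tag{6}
$$

*Choosing the perturbation.* Write $H=H(u)$. If $H$ is below any fixed constant, the term $1/n$ already proves the claim, so assume that $H$ is large. The minimizer $m(v)$ in its definition is the mean of $b(\cdot,v)$ with weight $(|t|\vee u)^{-2}$. Put
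$$
\Delta_1=\frac{b-m}{(|t|\vee u)^2},\qquad \Delta_2=f\,t^\top\Sigma(v)^{-1}\int\Delta_1t\,dz .
$$
Then
$$
\int\Delta_1\,dz=0,\qquad \int b\Delta_1=H,\qquad \int\Delta_1^2|t|^2\le H,\qquad |\Delta_1|\le2u^{-2}.
$$
It follows that $\int\Delta_2^2\le CH$ and $|\Delta_2|\le Cu^{-2}$. By (1) and the definition of $\Sigma$, the difference $\Delta_1-\Delta_2$ satisfies (5).

Take $\Delta=\sigma(\Delta_1-\Delta_2)$ with $\sigma=c\min\{(nH)^{-1/2},u^2\}$. For small $c$, this perturbation is admissible and the divergence in (6) is at most $1/2$. The separation is at least $\sigma(H-C\sqrt H)\ge\sigma H/2$. The testing bound completes the proof. ∎

### S4 An explicit family of laws

Let $x_1$ be a coordinate of $Z$, and let $\mathbf i$ be its unit vector. Take any $t:[0,1]^d\to[-\frac14,\frac14]^r$ with $t(x+\mathbf i/4)=-t(x)$. Take any $\Delta_0$ supported in $\{0\le x_1<1/4\}$ with $|\Delta_0|\le q/2$, and put
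$$
\Delta(x)=\Delta_0(x)-\Delta_0(x-\mathbf i/2).
$$
Define $P(t,\Delta_0)$ by
$$
f_0=1,\qquad f=1+\Delta,\qquad f^*=1-(1-q)\Delta/q.
$$
Outcomes are binary. In both populations, their means are $\frac12+t_j$ under $a_j$ for $j\le r$, $\frac12+x_1/4$ under treatment 2, and $\frac12$ otherwise.

The functions $\Delta$, $t$ and $\Delta t$ each integrate to zero in $x_1$. Hence $f$ and $f^*$ have the same $V$-marginal, $\mu$ is a fixed constant, and $G-\mu$ is the chosen $t$. All densities lie in $[1/2,3/2]$, and $p=1$.

In arm $a_j$, $j\le r$, the success probabilities given the released covariates are
$$
\tfrac12+t_j\quad\text{(external)},\qquad \tfrac12+(1-q)(1+\Delta)t_j\quad\text{(index)}. \tag{7}
$$
The other arms do not depend on $(t,\Delta_0)$. Moreover,
$$
\theta=-\tfrac18+\tfrac18\int\Delta_0, \tag{8}
$$
and the divergence of the sample from that under $P(t,0)$ is at most $Cn\int\Delta_0^2|t|^2$.

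Let $\tau$ be a smoothed triangle wave with $\tau(y+1/4)=-\tau(y)$, $|\tau|\le1/8$ and $|\tau'|\le1$. Choose it positive on $(1/8,3/8)$ and equal to $y-1/8$ for $|y-1/8|\le1/16$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[-1/32,1/32]$ and supported in $[-1/16,1/16]$. Fix an integer $\alpha\ge0$, on which constants may now depend.

**Case $r=0$.** The observed distribution does not depend on $\Delta_0$, while (8) does. Thus $\theta$ is not identified and $\mathfrak R_n\ge c$.

**Case $r=1$.** Take $t=\tau(x_1)$, which satisfies B5 and B6. Let
$$
\Delta_0=c\,u^\alpha\chi\{(x_1-1/8)/u\},\qquad u=n^{-1/(2\alpha+3)}.
$$
The divergence is at most $Cc^2nu^{2\alpha+3}\le1/2$ for small $c$. The separation has order $u^{\alpha+1}$.

**Case $r=2$, $d\ge2$.** Take $t=\big(\tau(x_1),\,(x_2-\frac12)\tau'(x_1)/4\big)$. Condition B6 holds because $|\tau'|=1$ near each zero of $\tau$. With $\rho^2=(x_1-\frac18)^2+(x_2-\frac12)^2$, let
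$$
\Delta_0=\frac{c}{\sqrt{n\log n}}\,\frac{\chi(\rho)}{\rho^2+u^2},\qquad u=n^{-1/(2\alpha+4)}.
$$
On its support, $|t|\le\rho$. Since $\int\chi(\rho)/(\rho^2+u^2)\asymp\log n$, the divergence is at most $Cc^2$ and the separation has order $(\log n/n)^{1/2}$.

In both of the last two cases, $\Delta_0$ and its derivatives through order $\alpha$ are bounded by $Cc$. The testing bound therefore gives the lower bounds in fact 1 of Section 4.5. Taking $\alpha=0$ gives the corresponding lower bounds in Theorem 5.

**Case $r\ge3$, or $r=2$ and $d=1$.** Take $t=(\tau(x_1),\tau'(x_1)/8,0,\dots,0)$, which never vanishes, and $\Delta_0=0$. Shifting $g_{1,1}$ by $cn^{-1/2}$ gives $\mathfrak R_n\gtrsim n^{-1/2}$.

### S5 Proof of Theorem 4

*Construction.* Choose $\ell\asymp\epsilon_n^{1/\beta}$ with $1/\ell$ an integer. Put
$$
M=\lceil\log n\rceil,\qquad \eta=c_0\ell^\beta/M,
$$
where $c_0$ is a small constant. Tile the slab $|x_1-1/8|\le\ell/2$ by $\ell^{1-d}$ cubes $Q_k$ of side $\ell$. Let $Q_k'$ be the concentric cube of side $\ell/2$. Let $\chi_k$ be a rescaled copy of one smooth cutoff, with values in $[0,1]$, supported inside $Q_k$ and equal to 1 on $Q_k'$.

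For labels $\xi_k\in\{0,\dots,M\}$, define
$$
t_\xi(x)=\tau(x_1)-\eta\sum_k\xi_k\chi_k(x)\qquad(0\le x_1<1/4),
$$
and extend it by $t_\xi(x+\mathbf i/4)=-t_\xi(x)$.

The bumps have disjoint supports and amplitude at most $c_0\ell^\beta$, so B5 holds. Their first derivatives are $O(\ell^{\beta-1})=o(1)$. Hence $|\partial_1t_\xi|\ge1/2$ within distance $1/16$ of each zero of $\tau$. Elsewhere $t_\xi=\tau$ is bounded away from zero. Thus B6 holds.

Write $y=(x_1-1/8)/\eta$, and define a function that does not depend on the labels:
$$
F(x)=\frac{q\eta}{2\pi}\sin(\pi y)\,I\Big\{|y|\le2M,\ x\in\bigcup_kQ_k'\Big\}.
$$
Use the law $P(t_\xi,\Delta_{0,\xi})$ of Section S4 with $\Delta_{0,\xi}=F/t_\xi$, set to zero on the null set where $t_\xi=0$. On $Q_k'$ we have $t_\xi=\eta(y-\xi_k)$. Almost everywhere on that cube, therefore,
$$
\Delta_{0,\xi}=(-1)^{\xi_k}\,\frac q2\,\frac{\sin\pi(y-\xi_k)}{\pi(y-\xi_k)}\,I\{|y|\le2M\}.
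$$
This is bounded by $q/2$, so every one of these laws belongs to $\mathcal M_1$. They have the same $f_0$, $p$ and $\mu$.

*Separation.* For large $n$, we have $2M\eta\le\ell/4$. Hence
$$
\int_{Q_k'}\Delta_{0,\xi}=(-1)^{\xi_k}\,\frac{q\eta}2\Big(\frac\ell2\Big)^{d-1}\int_{-2M-\xi_k}^{2M-\xi_k}\frac{\sin\pi y}{\pi y}\,dy .
$$
The last integral tends to 1 uniformly in $0\le\xi_k\le M$. By (8), $\theta\ge-1/8+c\eta$ if all labels are even, and $\theta\le-1/8-c\eta$ if all are odd.

*Priors.* Under the first prior, the labels are independent and take each even value $j$ with probability $2^{1-M}\binom Mj$. Under the second, they take each odd value $j$ with that probability. The difference between the $i$th moments of one label under the two priors is
$$
D_i=2^{1-M}\sum_{j=0}^M(-1)^j\binom Mj j^i .
$$
An $M$th finite difference annihilates polynomials of degree below $M$, so $D_i=0$ for $i<M$. For every $i$, we have $|D_i|\le M^i$.

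*Indistinguishability.* By (7), the success probabilities in arm $a_1$ are
$$
\tfrac12+t_\xi(x)\qquad\text{and}\qquad \tfrac12+(1-q)\{t_\xi(x)+F(x)-F(x-\mathbf i/2)\}.
$$
Both lie in $[1/4,3/4]$ and are affine in the labels. The label $\xi_k$ affects only records whose released covariates lie in $Q_k$ or one of its three translates. Call these records, from both trials, block $k$.

Temporarily give the trials independent Poisson sizes with mean $2n$. Under either prior, the blocks are then independent, and the remaining records have a fixed law. Given $\xi_k=j$, block $k$ is a Poisson process with intensity $(1+j\gamma)\,d\Pi$. Here $\Pi$ and $\gamma$ do not depend on $j$, and
$$
\sigma^2:=\int\gamma^2\,d\Pi\le Cn\ell^d\eta^2 .
$$

Let $\Lambda_j$ be its likelihood ratio relative to $j=0$. The Poisson exponential formula gives $\mathbb E_0[\Lambda_j\Lambda_{j'}]=\exp(\sigma^2jj')$. The two prior averages of $\Lambda_j$ therefore satisfy
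$$
\mathbb E_0(\bar\Lambda_{\rm even}-\bar\Lambda_{\rm odd})^2=\sum_{i\ge M}\frac{\sigma^{2i}D_i^2}{i!}\le\sum_{i\ge M}(\mathrm e\,\sigma^2M)^i,
$$
where we used $i!\ge(M/\mathrm e)^i$ for $i\ge M$. Now
$$
\sigma^2M\le Cc_0^2\,n\ell^{2\beta+d}/M\le Cc_0^2 .
$$
Choose $c_0$ so that $\mathrm e\,\sigma^2M\le\mathrm e^{-4}$. The sum is then at most $2n^{-4}$, so the total variation distance for one block is at most $n^{-2}$. There are at most $n$ blocks, and the distance for the whole Poisson sample is at most $1/n$.

With probability tending to one, independently of the labels, both Poisson sizes are at least $n$. Keeping $n$ randomly chosen records from each trial shows that the distance in the original experiment also tends to zero. The testing bound gives $\mathfrak R_n(\mathcal M_1)\ge c\eta\asymp\epsilon_n/\log n$. ∎

### S6 Proof of Theorem 5 and the remaining facts

The lower bounds were proved in Sections S4 and S5. For $r=0$, the upper bound follows from $|\theta|\le1$. For $r\ge1$, condition B6 gives
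$$
J(h)=\int_h^\infty2u^{-3}\operatorname{vol}\{|t|\le u\}\,du\le C\begin{cases}1/h,&r=1,\\ \log(1/h),&r=2,\\ 1,&r\ge3.\end{cases}
$$
Apply Theorem 2 with $H\le J$. For $r=1$, the mean squared error is at most $C\{(nh)^{-1}+h^2\}\le Ch^2$. For $r\ge2$, the condition $\beta>d/2$ gives $h^4\log^2n=o(1/n)$. The mean squared error is therefore $O(\log n/n)$ for $r=2$ and $O(1/n)$ for $r\ge3$.

Suppose that $r=2$ and $d=1$. If $|t(x)|\le u\le1$ at some point, the Lipschitz property gives $|t|\le2u$ on an interval of length at least $cu$. Condition B6 then requires $cu\le4Lu^2$. Thus $|t|$ is uniformly bounded away from zero, $J(h)\le C$, and the mean squared error is $O(1/n)$. This proves Theorem 5. ∎

*Unknown $q$.* Repeat the error decomposition in Section S2 with $b=\hat b=\tilde b=1$ and $\hat m=0$. Then $\int\nu^2\le CJ(h)$, so the resulting statistic $N_1$ estimates $1-q$ with mean squared error at most $CJ(h)\delta_n$. These constants are uniform over $q\le q_0$. Replacing $1-q$ by $\max(N_1,1-q_0)$ in $\hat\theta$ preserves every upper bound in Theorem 5.

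*Known replacement distribution.* Fit $\tilde b$ on the external trial with constant side satisfying $\log^2n\le n\ell^d\le2^d\log^2n$. For each index record, draw a fresh $Z^{**}$ from the replacement distribution given $V$. Average
$$
T-\frac{\tilde b(W)-q\,\tilde b(Z^{**},V)}{1-q}
$$
over the index trial. Given the fit, this average has mean $\theta-\int(\tilde b-b)f$. Since $\ell^\beta=o(n^{-1/2})$, Lemma S1 shows that its truncation to $[-1,1]$ has mean squared error $O(1/n)$. The same argument applies when $q=0$.
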